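\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\RO}{\mathrm{R}}
\newcommand{\TV}{\mathrm{V}}

\begin{document}

\title{Robust Quickest Change Diagnosis with Convex Sets of Densities: A Sharp $\log\log J$ Gap to the Least Favourable Distributions at a Fixed Isolation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection and isolation of a change when the pre-change distribution and the distributions of $J$ change-types are known only to lie in convex sets of densities. We compare the minimax delay with the optimal delay for the hardest choice of one known distribution from each set. For any mean time to false alarm and any fixed false isolation probability $\beta\le1/32$, the ratio of these delays is $O(\log\log J)$. No stochastic boundedness condition is needed. We construct sets for which the ratio has this order. For fixed-sample tests among $M$ such sets, the worst-case ratio of sample sizes is asymptotic to $\log(\log M/\log(1/\beta))$ when the error level $\beta$ tends to zero with $\log(1/\beta)\le(\log M)^\theta$ for a fixed $\theta<1$. By contrast, the robust matrix CUSUM algorithm can lose a factor of order $\log J$.
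\end{abstract}

\section{Introduction}

A change diagnosis procedure must raise an alarm soon after a process changes, and must name which of $J$ change-types has occurred. When the distributions are uncertain, the usual design principle is to look for least favourable distributions (LFDs): one distribution from each uncertainty set, chosen so that the problem with these known distributions is as hard as the robust problem. In this paper, we determine how far this principle holds when there are many change-types.

The diagnosis problem was formulated by Nikiforov \cite{Nik95} using Lorden's delay \cite{Lorden}. For known distributions, it is solved asymptotically by the matrix cumulative sum (MCUSUM) algorithm \cite{OP}. Later formulations control the probability of false isolation at every change-time \cite{Lai00,Nik03,WF}. For two uncertainty sets, LFDs exist under the conditions of Huber and Strassen \cite{HS}, and related conditions give exact and asymptotic solutions to robust change detection \cite{UVM,MF}. Molloy \cite{Molloy} carried this theory over to diagnosis. Under a dual stochastic boundedness condition, he showed that LFDs exist asymptotically, and that an MCUSUM algorithm built from pairwise LFDs is asymptotically minimax. He proposed relaxing this condition and treating criteria such as that of \cite{Nik03}.

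These asymptotic results fix the sets and let the error rates vanish, as do recent results on composite hypotheses that dispense with LFDs \cite{RR,SR,DS}. In that limit the closest pair of sets determines the minimax delay. At a given error level, many change-types can contribute to the difficulty together, and much less is known. Buja \cite{Buja} studied simultaneously least favourable experiments for several hypotheses. Fau{\ss}, Zoubir and Poor \cite{FZP} characterised minimax sequential tests through distributions that depend on the past data. The best general quantitative comparison that we know comes from combining the pairwise tests of Le Cam and Birg\'e \cite{LeCam,Birge} by a union bound, as in the work of Goldenshluger, Juditsky and Nemirovski \cite{GJN}. For $M$ convex sets and error level $\beta$, it bounds the loss by a factor of order $1+\log M/\log(1/\beta)$.

Our main contribution is to show that the true worst-case factor is the \emph{logarithm} of this quantity. For fixed-sample tests between convex sets of densities, we prove the upper bound for all $\beta\le1/16$ (Theorem~\ref{th:test}). We prove a matching lower bound for large $M$ when $\log(1/\beta)\le(\log M)^\theta$ with $\theta<1$ (Theorem~\ref{th:lower}), and the leading constants agree when $\beta\to0$. For diagnosis at a fixed false isolation level $\beta\le1/32$, we deduce that LFDs always exist to within a factor $O(\log\log J)$, and in general to within no smaller order (Corollary~\ref{cor:main}). The upper bounds also hold when the distributions vary within their sets in response to past observations, whilst the lower bound needs only independent and identically distributed (i.i.d.) observations.

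Section~\ref{sec:problem} defines the quantities that we compare. Section~\ref{sec:iso} constructs a robust filter and uses it to isolate the type of a sequence. Section~\ref{sec:robust} contains the diagnosis results and the lower bound. Section~\ref{sec:example} examines the MCUSUM algorithm in a Gaussian example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

Observations $Y_1,Y_2,\ldots$ take values in a measurable space $\mathcal Y$. Throughout, the uncertainty sets $\cP_0,\ldots,\cP_J$, with $J\ge2$, are \emph{convex sets of densities}. By this we mean that they are nonempty and convex, and that all their members are absolutely continuous with respect to one $\sigma$-finite measure $\mu$. We may take $\mu$ to be a probability measure. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $C$ denotes a universal constant that may change between occurrences.

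Let $\mathcal Q=\cP_0\times\cdots\times\cP_J$ and $\nu=(\nu_0,\ldots,\nu_J)\in\mathcal Q$. Under $P_\lambda^{\nu_0,\nu_j}$ the observations are independent, with distribution $\nu_0$ before time $\lambda$ and $\nu_j$ from time $\lambda$ onwards. Under $P^{\nu_0}$ there is no change. A procedure $\eta=(T,d)$ consists of a stopping time $T\ge1$ and a decision $d\in\{1,\ldots,J\}$ made at time $T$. It may draw independent random numbers at each step, and these are included in the filtration $\mathcal F_k$. Its delay is
\[
W(\eta,\nu)=\max_{1\le j\le J}\sup_{\lambda\ge1}\esssup E_\lambda^{\nu_0,\nu_j}\big[(T-\lambda+1)^+\mid\mathcal F_{\lambda-1}\big].
\]
Given $\gamma>1$ and $\beta\in(0,1)$, let $\mathcal C(\nu)$ be the class of procedures with
\begin{equation}\label{eq:constraints}
E^{\nu_0}[T]\ge\gamma,\qquad P_\lambda^{\nu_0,\nu_j}(d\ne j\mid T\ge\lambda)\le\beta
\end{equation}
for all $j\ge1$ and all $\lambda$ at which the conditioning event has positive probability. This is the form of Nikiforov's criterion \cite{Nik03} used in \cite{WF}. The criterion of \cite{Nik95,Molloy} instead constrains the mean time to each wrong decision separately. It is unsuitable for large $J$, since stopping at once and guessing uniformly makes each of those mean times equal to $J$.

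The least favourable delay and the robust delay are
\[
W_\LF=\sup_{\nu\in\mathcal Q}\ \inf_{\eta\in\mathcal C(\nu)}W(\eta,\nu),\qquad
W_\RO=\inf_{\eta\in\bigcap_\nu\mathcal C(\nu)}\ \sup_{\nu\in\mathcal Q}W(\eta,\nu).
\]
We also consider varying distributions. A sequence is \emph{of type $i$} if the conditional distribution of each term, given the earlier observations, belongs to $\cP_i$. Define $W_\TV$ in the same way as $W_\RO$, but with the delay and the constraints taken over all processes that are of type $0$ before the change and of type $j$ afterwards. Then $1\le W_\LF\le W_\RO\le W_\TV$. Exact LFDs can exist only if $W_\RO=W_\LF$, and our aim is to find how large the ratio $W_\RO/W_\LF$ can be.

The same question arises for fixed-sample, possibly randomised, tests among $M\ge2$ convex sets of densities $\cP_1,\ldots,\cP_M$. We define three sample sizes.
\begin{itemize}
\item $n_\LF(\beta)$ is the least $n$ such that, for every choice of $\nu_i\in\cP_i$, $1\le i\le M$, some test on $n$ i.i.d.\ observations has error probability at most $\beta$ under each $\nu_i$.
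\item $n_\RO(\beta)$ is the least $n$ for which a single test does this for all choices.
\item $n_\TV(\beta)$ is the least $n$ for which a single test has error probability at most $\beta$ on every sequence of every type.
\end{itemize}
Thus $n_\LF\le n_\RO\le n_\TV$. Ratios are considered only when their denominators are finite. We write
\[
b=\log\frac1\beta,\qquad \kappa=1-\frac{\log2}{b},\qquad \Lambda(M,\beta)=\log\Big(1+\frac{\log M}{b}\Big),
\]
and note that $b>2.77$ and $\kappa\ge3/4$ when $\beta\le1/16$.

\section{Robust Isolation with Convex Uncertainty Sets}\label{sec:iso}

In this section, we turn the separate tests that exist for known distributions into a single robust test.

\subsection{Minimax Principle and Pairwise Tests}

We use Fan's minimax theorem \cite{Fan} in the following form. Let $F$ be a real function on the product of a compact convex set and a convex set. If $F$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min\sup F=\sup\min F$.

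\begin{lemma}\label{lem:minimax}
Let $B$ be a compact convex subset of a Euclidean space, and let $\mathcal K$ be the set of measurable maps $\phi:\mathcal Y\to B$. Consider a family of functionals on $\mathcal K$, each equal to a constant plus finitely many terms $E_Q[\psi(\phi(Y))]$ with $Q\ll\mu$ and $\psi$ convex and continuous. Suppose that every finite convex combination of these functionals is nonpositive at some $\phi\in\mathcal K$. Then they are all nonpositive at a common $\phi\in\mathcal K$.
\end{lemma}
\begin{IEEEproof}
The set $\mathcal K$ is closed, bounded and convex in $L^2(\mu)$, so it is weakly compact. Each functional is convex and, by bounded convergence, norm continuous. It is therefore weakly lower semicontinuous. Apply Fan's theorem, with the finitely supported probability distributions on the family as the second set.
\end{IEEEproof}

The next lemma is a version of the classical pairwise test \cite{LeCam,Birge,GJN}; see \cite{BHLP} for varying distributions.

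\begin{lemma}\label{lem:pair}
Suppose that every pair $(P,Q)\in\cP_i\times\cP_j$ admits a test on $n$ i.i.d.\ observations with error at most $\alpha_0$ under $P$ and at most $\alpha_1$ under $Q$. Let $0<\rho<1$, and let $r>0$ satisfy $r^n>\alpha_0^\rho+\alpha_1^{1-\rho}$. Then there is a bounded function $f$ such that, for all $m$ and $t$, the sum $S=\sum_{k=1}^mf(Y_k)$ satisfies
\begin{align*}
\Pr(S\ge t)&\le r^me^{-(1-\rho)t}&&\text{for sequences of type }i,\\
\Pr(S<t)&\le r^me^{\rho t}&&\text{for sequences of type }j.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $p$ and $q$ be the densities of $P$ and $Q$. H\"older's inequality, applied to each outcome of the test, gives $(\int p^\rho q^{1-\rho}d\mu)^n\le\alpha_0^\rho+\alpha_1^{1-\rho}$. If $f$ is $\log(q/p)$ clipped to $[-s,s]$, then
\[
\rho E_Pe^{(1-\rho)f}+(1-\rho)E_Qe^{-\rho f}\le\int p^\rho q^{1-\rho}d\mu+e^{-\rho s}+e^{-(1-\rho)s}.
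\]
For large $s$, the right side is at most $r$ uniformly in $(P,Q)$. By convexity of the sets and Lemma~\ref{lem:minimax}, one function $f$ makes the left side at most $r$ for all pairs.

Put $a_0=\sup_PE_Pe^{(1-\rho)f}$ and $a_1=\sup_QE_Qe^{-\rho f}$. Then $a_0^\rho a_1^{1-\rho}\le\rho a_0+(1-\rho)a_1\le r$. Adding a constant to $f$ preserves $a_0^\rho a_1^{1-\rho}$, so we may arrange that $a_0=a_1\le r$. Iterated conditioning and Markov's inequality give the result.
\end{IEEEproof}

\subsection{A Robust Filter}

Our algorithm keeps one weight for each type, in place of a posterior probability. The following theorem provides an update under which the negative logarithm of the true type's weight contracts geometrically.

\begin{theorem}\label{th:filter}
Let $\beta\le1/16$, and let $n\ge n_\LF(\beta)$ be an integer. For every positive probability vector $w$ on $\{1,\ldots,M\}$, there is a measurable map $\phi_w$ from $\mathcal Y$ to a finite set of positive probability vectors such that
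\begin{equation}\label{eq:step}
\Big(E_P\big[(1-\log\phi_{w,i}(Y))^b\big]\Big)^{1/b}\le e^{-\kappa/n}\Big(1-\log w_i+\frac7n\Big)
\end{equation}
for every $i$ and every $P\in\cP_i$.
\end{theorem}
\begin{IEEEproof}
Put $\ell_i=-\log w_i$. We first find a finitely valued map $\phi$ such that
\begin{equation}\label{eq:tilted}
E_Q[-\log\phi_i(Y)]\le\ell_i\Big(1-\frac\kappa n+\frac{D(Q\|P)}{b}\Big)+\frac1n
\end{equation}
for all triples $(i,P,Q)$ with $P\in\cP_i$ and $D(Q\|P)<\infty$. The distribution $Q$ need not belong to an uncertainty set.

Take a finite convex combination of such triples. Let $u_i$ be the total weight of those with label $i$, and let $\bar P_i$ and $\bar Q_i$ be the weighted averages of their distributions. If $u_i=0$, choose any $\bar P_i=\bar Q_i\in\cP_i$. Convexity gives $\bar P_i\in\cP_i$. By joint convexity of relative entropy, $D_i=D(\bar Q_i\|\bar P_i)$ is at most the corresponding average of $D(Q\|P)$.

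Let $X$ have distribution $u$ and, given $X=i$, let $Y_1,\ldots,Y_n$ be i.i.d.\ with distribution $\bar Q_i$. Let $\hat X$ be the output on these data of a test with error at most $\beta$ for $(\bar P_1,\ldots,\bar P_M)$. Put $e_i=\Pr(\hat X\ne i\mid X=i)$. The data processing inequality for the event $\{\hat X\ne i\}$ gives
\[
nD_i\ge e_ib-\log2 .
\]
Entropy is at most cross entropy. Comparing with the probability vectors $w$ and $\frac12\delta_{\hat X}+\frac12w$, we obtain
\[
H(X)\le\sum_iu_i\ell_i,\qquad H(X\mid Y_1,\ldots,Y_n)\le\log2+\sum_iu_ie_i\ell_i .
\]
The observations are conditionally i.i.d., so their mutual information with $X$ is at most $nI(X;Y_1)$. Hence
\begin{align*}
H(X\mid Y_1)&\le\Big(1-\frac1n\Big)H(X)+\frac1nH(X\mid Y_1,\ldots,Y_n)\\
&\le\sum_iu_i\ell_i\Big(1-\frac\kappa n+\frac{D_i}b\Big)+\frac{\log2}n .
\end{align*}
Thus the posterior distribution $\phi^\circ$ of $X$ given $Y_1$ satisfies the chosen convex combination of the inequalities \eqref{eq:tilted}, with final term $(\log2)/n$.

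Put $\sigma=e^{-0.1/n}$, and let $B$ be the set of probability vectors whose entries are all at least $(1-\sigma)/M$. The map with entries $\sigma\phi_i^\circ+(1-\sigma)/M$ takes values in $B$, and its loss exceeds that of $\phi^\circ$ by at most $0.1/n$. Lemma~\ref{lem:minimax} now gives one map that satisfies all the inequalities, with final term $(\log2+0.1)/n$. Rounding its values to a fine finite subset of $B$ costs at most another $0.1/n$. This proves \eqref{eq:tilted}.

Fix $i$ and $P\in\cP_i$. Put $x=1+\ell_i$ and $x'=1-\log\phi_i(Y)$. By \eqref{eq:tilted},
\[
E_Q\Big[b\Big(\frac{x'}x-1\Big)\Big]-D(Q\|P)\le b\Big(-\frac\kappa n+\frac2{nx}\Big).
\]
Choose $dQ/dP$ proportional to $e^{bx'/x}$. The left side then equals $\log E_Pe^{b(x'/x-1)}$. Since $t\le e^{t-1}$, it follows that
\[
(E_P[x'^{\,b}])^{1/b}\le xe^{-\kappa/n}e^{2/(nx)}.
\]
Finally, $e^y\le1+3.5y$ for $0\le y\le2$, which gives \eqref{eq:step}.
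\end{IEEEproof}

The \emph{robust filter} starts from the uniform vector $w^0$ and follows the recursion
\[
w^k=\phi_{w^{k-1}}(Y_k),\qquad x_k(i)=1-\log w_i^k .
\]
Only finitely many states are reachable at each time, so the recursion is measurable. On a finite alphabet with polytopes as uncertainty sets, \eqref{eq:step} is a convex feasibility problem with one constraint for each vertex.

The duality between maximum entropy and minimax logarithmic loss used above is developed in \cite{GD}, and the use of entropy drift in sequential decoding goes back to Burnashev \cite{Burnashev}. The point of Theorem~\ref{th:filter} is that testability of every collection of known distributions forces a drift proportional to the remaining uncertainty, simultaneously for all types and all admissible distributions.

\subsection{Sample Size Bounds}

\begin{theorem}\label{th:test}
For any $M\ge2$ convex sets of densities and any $\beta,\delta\in(0,1/16]$,
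\begin{align}
n_\TV(\beta)&\le\big(\kappa^{-1}\Lambda(M,\beta)+200\big)\,n_\LF(\beta),\label{eq:testA}\\
n_\TV(\delta)&\le C\log\big(\delta^{-1}\log M\big)\,n_\LF(1/16).\label{eq:testB}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $n=n_\LF(\beta)<\infty$. The test uses the filter to form a list of types, and then holds a playoff on $m$ further observations.

For the playoff, note that $2\sqrt\beta\le\beta^{1/4}<\beta^{1/5}$. Lemma~\ref{lem:pair} with $\rho=1/2$ and $t=0$ therefore gives, for each unordered pair of types, a test with both errors at most $\beta^{m/(5n)}$. Select the listed type that beats every other listed type, and decide arbitrarily if there is none. Given the earlier observations, if the list contains the true type and has at most $s$ members, then the error is at most $s\beta^{m/(5n)}$.

Let $i$ be the true type and write $x_k=x_k(i)$. Apply \eqref{eq:step} conditionally and use Minkowski's inequality to obtain
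\[
\|x_k\|_b\le e^{-\kappa k/n}(1+\log M)+7/\kappa .
\]
For $k=\lceil n\Lambda(M,\beta)/\kappa\rceil$, this is at most $b+10$. List the types $j$ with $x_k(j)\le35b$. There are at most $e^{35b}$ of them because the weights sum to one. Since $e^2(b+10)\le35b$, Markov's inequality shows that $i$ is omitted with probability at most $e^{-2b}=\beta^2$. With $m=185n$, the playoff adds at most $\beta^2$ to the error. This proves \eqref{eq:testA}.

For \eqref{eq:testB}, take $\beta=1/16$, so that $\kappa=3/4$. Given the first $k$ observations, the mean of $x_{k+n}$ is at most $e^{-3/4}x_k+7$. This is at most $e^{-1/2}x_k$ when $x_k>60$. By induction,
\[
60\Pr(x_{sn}>60\text{ for }s=0,\ldots,t)\le e^{-t/2}(1+\log M).
\]
Take $t=\lceil2\log(\delta^{-1}(1+\log M))\rceil$, and list the types $j$ with $x_{sn}(j)\le60$ for some $s\le t$. The list has at most $(t+1)e^{60}$ members and omits $i$ with probability at most $\delta/2$. A playoff of length at most $Cnt$ has error at most $\delta/2$.
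\end{IEEEproof}

\section{Minimax Robust Quickest Change Diagnosis}\label{sec:robust}

We now apply the robust test to diagnosis, and then show that its loss cannot be avoided.

\subsection{Approximate Least Favourable Distributions}

\begin{theorem}\label{th:diagnosis}
Let $\cP_0,\ldots,\cP_J$ be convex sets of densities, and let $\beta\le1/32$. If $\gamma\ge2100\,W_\LF$, then
\begin{equation}\label{eq:main}
W_\RO\le W_\TV\le C\log\big(\beta^{-1}\log J\big)\,W_\LF .
\end{equation}
For every $\gamma>1$, the same bound holds with $C/\beta$ in place of $C$.
\end{theorem}
\begin{IEEEproof}
Assume that $W_\LF<\infty$. Put $n=\lceil128W_\LF\rceil$ and $\alpha=n/\gamma$. Suppose first that $\gamma\ge2100W_\LF$, so that $\alpha\le1/16$.

\emph{Tests for known distributions.} Fix $\nu\in\mathcal Q$, and choose $\eta\in\mathcal C(\nu)$ with $W(\eta,\nu)\le2W_\LF\le n/64$. Run $\eta$ from time one on $n$ observations, and output $d$ if it stops. This tests among $\nu_1,\ldots,\nu_J$ with error at most $1/64+\beta$.

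Next, as in Lai's argument \cite{Lai98}, there is a $\lambda$ with $P^{\nu_0}(T\ge\lambda)>0$ and
\[
P^{\nu_0}(T<\lambda+n\mid T\ge\lambda)\le\alpha .
\]
Otherwise we would have $E^{\nu_0}[T]\le n\sum_{k\ge0}P^{\nu_0}(T>kn)<n/\alpha=\gamma$. Simulate a history from $P^{\nu_0}$ conditioned on $T\ge\lambda$, append the $n$ observations, and signal an alarm if $\eta$ stops. This binary test has error at most $\alpha$ under $\nu_0$, and at most $1/64$ under each other $\nu_j$. Output $0$ if there is no alarm, and use the first test otherwise. The combined error is at most $\max\{\alpha,1/32+\beta\}$. Hence $n_\LF(1/16)\le n$ for the $J+1$ sets.

\emph{A robust block test.} Put $\delta=\beta/6$. By \eqref{eq:testB}, there is a robust test among the $J+1$ types with error at most $\delta$. When it proposes a type $j\ge1$, we verify the proposal against $\cP_0$ as follows.

Apply Lemma~\ref{lem:pair} to $(\cP_0,\cP_j)$ with $\alpha_0=\alpha$, $\alpha_1=1/64$ and $\rho=\log4/\log(1/\alpha)\le1/2$. Since $\alpha_0^\rho+\alpha_1^{1-\rho}\le3/8$, we can take $r=2^{-1/n}$. Use $n\lceil\log_2(16/\delta)\rceil$ further observations and the threshold $t=2\log(1/\alpha)$. Verification then succeeds with probability at most $\alpha$ under type $0$, and fails with probability at most $\delta$ under type $j$.

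The block test outputs $j$ if $j\ge1$ is proposed and verified, and outputs $0$ otherwise. It has a fixed length $m$ with $n\le m\le Cn\log(\beta^{-1}\log J)$. Given any past, its output $B$ satisfies
\begin{equation}\label{eq:block}
\Pr(B\ne0)\le\min\{\alpha,\delta\}\ \text{ under type }0,\qquad
\Pr(B\ne j)\le2\delta\ \text{ under type }j\ge1 .
\end{equation}

\emph{The procedure.} Let $B_1,B_2,\ldots$ be the outputs on consecutive blocks, and put $B_0=0$. Stop at the end of the first block $s$ for which both $B_{s-1}$ and $B_s$ are nonzero, and declare $d=B_s$.

By \eqref{eq:block}, the mean time to false alarm is at least $m/\alpha\ge\gamma$. Each disjoint pair of consecutive post-change blocks forces a stop with conditional probability at least $1-4\delta$. The delay is therefore at most $m+2m/(1-4\delta)\le4m$.

For false isolation, put $s=\lceil\lambda/m\rceil$. If $s\ge2$, block $s-1$ precedes the change, and an output of $0$ there cannot cause a stop. Conditioning first on there being no stop in the earlier blocks gives
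\[
\Pr(B_{s-1}\ne0\mid T\ge\lambda)\le\delta/(1-\delta)\le2\delta .
\]
This also holds for $s=1$. On $\{T\ge\lambda\}$, if $B_{s-1}=0$ and $B_{s+1}=B_{s+2}=j$, then $d=j$. The conditional probability of false isolation is thus at most $6\delta=\beta$, which proves \eqref{eq:main}.

\emph{Small $\gamma$.} Suppose now that $\gamma<2100W_\LF$. The first test above still shows that $n_\LF(1/16)\le n$ for $\cP_1,\ldots,\cP_J$. By \eqref{eq:testB}, there is a robust test among these sets with error $\beta/2$ and length $m$, where $n\le m\le Cn\log(\beta^{-1}\log J)$. After time $m$, stop at each step with probability $\beta/(2m)$, independently of the data. Apply the test to the last $m$ observations.

The mean time to false alarm is at least $2m/\beta\ge\gamma$, and the delay is at most $m+2m/\beta$. Given $T\ge\lambda$, the test uses a pre-change observation with probability at most $\beta/2$. Hence \eqref{eq:constraints} holds.
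\end{IEEEproof}

\subsection{Uncertainty Sets with No Better Least Favourable Distributions}

The factor $\log\log J$ might appear to be a cost of allowing the distributions to vary. We show that it is already present for i.i.d.\ observations.

In our construction, a label of $L$ bits is encoded through $L$ hidden keys, each of which gives one bit about the label. An observation reveals a random fraction of the keys with their bits. If the keys stay fixed, then collecting nearly all of them costs a factor $\log L$, as in the coupon collector's problem. Known distributions avoid this cost. If a known distribution draws its keys diffusely, then successive observations reveal different keys. If it concentrates on a few keys, then their bits can be read from a table of decoys that is useless without knowledge of the keys.

\begin{theorem}\label{th:lower}
Fix $\theta\in(0,1)$ and $\xi\in(0,1/2)$. For all sufficiently large $M$, and all $\beta\le1/16$ with $\log(1/\beta)\le(\log M)^\theta$, there are polytopes $\cP_1,\ldots,\cP_M$ of distributions on a finite alphabet, and integers $n$ and $N\ge(1-\xi)n\Lambda(M,\beta)$, such that:
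\begin{enumerate}
\item[(a)] $n_\LF(\beta)\le n$;
\item[(b)] for every test on $N$ i.i.d.\ observations, there are $j$ and $P\in\cP_j$ under which it outputs $j$ with probability at most $\xi$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $L=\lfloor\log_2M\rfloor$. We construct sets for $2^L$ labels. Each remaining label is given a point mass on its own new symbol, and plays no further part.

\emph{Parameters.} Fix a small $\epsilon>0$ and then a large integer $n$, depending only on $\xi$, such that $p=(1+\epsilon)/n$ satisfies $p<1$ and $-n\log(1-p)\le1+\xi/2$. Let $N$ be the largest integer with
\begin{equation}\label{eq:N}
L(1-p)^N\ge b(\log L)^4 .
\end{equation}
We have $\Lambda(M,\beta)=\log(L/b)+O(1)\ge(1-\theta)\log L-O(1)$. Hence $N\ge(1-\xi)n\Lambda(M,\beta)$ for large $M$, and $N=O(\log L)$. Define
\begin{gather*}
\tau=\frac{\beta}{3n^2L},\qquad \zeta=\frac{\tau}{4n^2L^2},\qquad K=\lceil L^4\zeta^{-N}\rceil,\qquad A=\lceil L\log_2(3LK)\rceil+6,\\
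g=\lceil\epsilon^{-1}\log(3/\beta)\rceil,\qquad G=g+\lceil\log_2(6A/\beta)\rceil .
\end{gather*}
Then $\log K=O((b+\log L)\log L)$, so $\log A=O(\log L)$ and $G=O(b+\log L)$. Uniformly over the permitted $\beta$, it follows that
\begin{equation}\label{eq:NG}
NG=O\big(b(\log L)^2\big).
\end{equation}

\emph{The code.} There are $L$ groups, each containing $K$ keys. We assign a bit $c_a(j)$ to every key $a$ and label $j$ so that
\begin{equation}\label{eq:code}
\#\{i:c_a(i)=c_a(j)\text{ for all }a\in U\}\le A\,2^{(L-|U|)^+}
\end{equation}
for every $j$ and every set $U$ of keys.

To see that this is possible, choose all the bits independently and uniformly. Fix a set of $t\le L$ keys and a bit pattern on it. The number of labels with that pattern is binomial with mean $2^{L-t}\ge1$. By the Chernoff bound, it exceeds $A2^{L-t}$ with probability at most $(e/A)^A\le2^{-A}$. There are at most $(3LK)^L<2^A$ choices of set and pattern, so some assignment satisfies \eqref{eq:code} for all $|U|\le L$. For larger $U$, pass to a subset of size $L$.

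\emph{The sets.} Let $\mathbf a=(a_1,\ldots,a_L)$ contain one key from each group. For a label $j$, call the $L$ pairs $(a_l,c_{a_l}(j))$ the \emph{true pairs}. Let $R_{j,\mathbf a}$ be the distribution of $Y=(S,Z,\chi,\chi(j))$, generated from the following independent choices.
\begin{itemize}
\item The set $S$ contains each true pair independently with probability $p$. We say that the keys of these pairs are \emph{shown}.
\item A set $Z^\circ$ contains each of the $2LK$ key--bit pairs independently with probability $\zeta$. The set $Z$ is the union of $Z^\circ$ and all the true pairs.
\item The function $\chi$ is a uniformly random map from the labels to $\{0,1\}^G$.
\end{itemize}
Let $\cP_j$ be the convex hull of the distributions $R_{j,\mathbf a}$ over all $\mathbf a$.

\emph{Proof of (a).} Fix $\nu_i=\sum_{\mathbf a}\pi_i(\mathbf a)R_{i,\mathbf a}$ for each label $i$. Let $m_i(a)$ be the probability under $\pi_i$ that $\mathbf a$ contains the key $a$. Put $\Gamma_i=\{a:m_i(a)\ge\tau\}$. Since $\sum_am_i(a)=L$, we have $|\Gamma_i|\le L/\tau$.

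Given $n$ observations, define the \emph{score} of $i$ as the number of keys $a$ that satisfy at least one of the following conditions:
\begin{itemize}
\item the pair $(a,c_a(i))$ belongs to one of $S_1,\ldots,S_n$;
\item $a\in\Gamma_i$, and the pair $(a,c_a(i))$ belongs to at least two of $Z_1,\ldots,Z_n$.
\end{itemize}
Among the labels $i$ for which $\chi_1(i)$ equals the observed value, output one with the highest score.

Suppose that the true label is $j$. The data can be generated by first drawing $n$ independent key vectors from $\pi_j$. Let $U$ be the set of keys that are shown at least once or drawn at least twice, so that $|U|\le nL$. We bound three sources of error.

First, some key outside $\Gamma_j$ is drawn twice with probability at most
\[
n^2\sum_{a\notin\Gamma_j}m_j(a)^2\le n^2\tau L=\beta/3 .
\]
Outside this event, the score of $j$ is at least $|U|$.

Second, condition on the key vectors, and let $s$ be the number of groups in which all $n$ drawn keys are distinct. Every other group contributes at least one key to $U$. These $s$ groups contribute a binomial number $X$ of keys, with parameters $ns$ and $p$. Since $np(1-e^{-\epsilon})\ge\epsilon$,
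\[
\Pr(|U|<L-g)\le\Pr(X\le s-g)\le e^{\epsilon(s-g)}e^{-snp(1-e^{-\epsilon})}\le e^{-\epsilon g}\le\beta/3 .
\]

Third, condition also on $S_1,\ldots,S_n$, and suppose that $|U|\ge L-g$. Consider a label $i\ne j$ whose bits differ from those of $j$ at exactly $r$ keys of $U$. By \eqref{eq:code}, there are at most $(nL)^rA2^{g+r}$ such labels. For the score of $i$ to reach $|U|$, it must count at least $r$ keys besides the $|U|-r$ keys of $U$ on which $i$ and $j$ agree.

Let $a$ be such an additional key. The pair $(a,c_a(i))$ is not in any $S_t$, and is not a true pair in two observations, since either event would make $a$ a key of $U$ on which $i$ and $j$ agree. Therefore $a\in\Gamma_i$ and $(a,c_a(i))\in\bigcup_tZ_t^\circ$. The probability that at least $r$ keys have this last property is at most $(n\zeta L/\tau)^r$. Independently, $\chi_1(i)=\chi_1(j)$ with probability $2^{-G}$. The probability that some eligible wrong label has score at least $|U|$ is thus at most
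\[
A2^{g-G}\sum_{r\ge0}\Big(\frac{2n^2L^2\zeta}{\tau}\Big)^r=2A2^{g-G}\le\beta/3 .
\]
The three bounds together prove (a).

\emph{Proof of (b).} Draw $j$ and $\mathbf a$ independently and uniformly, and then draw $N$ i.i.d.\ observations from $R_{j,\mathbf a}$. Call a group \emph{hidden} if its key is never shown. The number $u$ of hidden groups is binomial with parameters $L$ and $(1-p)^N$. By \eqref{eq:N}, \eqref{eq:NG} and Chebyshev's inequality,
\begin{equation}\label{eq:hidden}
\Pr(u\ge NG+\log_2L)\to1\quad\text{as }M\to\infty,
\end{equation}
uniformly in $\beta$.

Condition on $j$ and on which groups are shown at which times. The data from different groups are then independent. For a hidden group, they consist only of the restrictions of $Z_1,\ldots,Z_N$ to that group. Their likelihood ratio with respect to the restrictions of $Z_1^\circ,\ldots,Z_N^\circ$ is
\[
\frac1K\sum_a\zeta^{-N}\mathbf 1\{(a,c_a(j))\in Z_t\text{ for all }t\le N\},
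\]
where the sum is over the keys of the group. Under the reference distribution, this ratio has mean $1$ and variance at most $\zeta^{-N}/K\le L^{-4}$. The two distributions are therefore within $L^{-2}$ in total variation; this is the standard second moment argument for mixtures \cite{IS}. Replacing $Z_t$ by $Z_t^\circ$ in every hidden group changes the success probability of any test by at most $1/L$.

In this modified experiment, condition on all the underlying randomness other than $j$. This consists of $\mathbf a$, the times at which groups are shown, the sets $Z_t^\circ$, the maps $\chi_t$ and the randomisation of the test. The label remains uniform. The data depend on it only through $L-u$ bits $c_{a_l}(j)$ and the $NG$ bits of $\chi_1(j),\ldots,\chi_N(j)$. The test can therefore be correct for at most $2^{L-u+NG}$ of the $2^L$ labels. By \eqref{eq:hidden}, its average success probability in the original experiment tends to zero, uniformly over tests. This proves (b).
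\end{IEEEproof}

We can now state the answer to the question of Section~\ref{sec:problem}.

\begin{corollary}\label{cor:main}
Let the suprema below range over all sample spaces and all convex sets of densities.
\begin{enumerate}
\item[(a)] For fixed $\beta\le1/32$, uniformly over $\gamma>1$,
\[
\sup\frac{W_\RO}{W_\LF}=\Theta(\log\log J)\quad\text{as }J\to\infty .
\]
\item[(b)] If $M\to\infty$ and $\beta\to0$ with $\log(1/\beta)\le(\log M)^\theta$ for a fixed $\theta<1$, then
\[
\sup\frac{n_\RO(\beta)}{n_\LF(\beta)}=(1+o(1))\log\frac{\log M}{\log(1/\beta)} .
\]
\end{enumerate}
Both statements also hold with $W_\TV$ and $n_\TV$ in the numerators.
\end{corollary}
\begin{IEEEproof}
Part (b) follows from \eqref{eq:testA} and Theorem~\ref{th:lower}, since $\kappa\to1$, $\Lambda(M,\beta)\to\infty$ and $\xi$ is arbitrary. The upper bound in (a) is Theorem~\ref{th:diagnosis}.

For the lower bound in (a), take the sets of Theorem~\ref{th:lower} with $M=J$ and $\xi=1/4$. Let $\cP_0$ consist of the point mass on a new symbol $*$. When $\nu$ is known, wait for $n$ observations other than $*$ and apply the test of Theorem~\ref{th:lower}(a). This procedure never gives a false alarm, so $W_\LF\le n$ for every $\gamma$. A robust procedure with delay $W$, run from time one, gives a test on $N$ observations with success probability at least $1-\beta-W/N$. Theorem~\ref{th:lower}(b) then gives $W_\RO\ge(3/4-\beta)N$.
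\end{IEEEproof}

\subsection{Dependence on the False Isolation Level}

Unlike \eqref{eq:testA}, the factor in \eqref{eq:main} grows as $\beta$ decreases. For varying distributions, this growth is necessary.

\begin{proposition}\label{prop:beta}
For $1/J\le\beta\le1/32$, there are polytopes on a finite alphabet such that $W_\LF\le8$ and $W_\TV\ge\frac15\log_2(1/\beta)$ for every $\gamma>1$.
\end{proposition}
\begin{IEEEproof}
Let $N=\lfloor\log_2(1/(4\beta))\rfloor$, so that $2^N<J$. For $1\le t<2^N$, regard the symbols $(t,+)$ and $(t,-)$ as the assertions ``the label exceeds $t$'' and ``the label is at most $t$''. For $1\le i\le2^N$, a member of $\cP_i$ outputs the name of $i$ with probability $1/2$. Otherwise, it draws $t$ from an arbitrary distribution and outputs the assertion that is true of $i$. A member of $\cP_J$ draws $t$ from an arbitrary distribution and attaches an independent fair sign. Every other type, including type $0$, always outputs its own name.

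Declare $i\ge1$ upon seeing its name, and declare $J$ upon seeing two contradictory assertions. This procedure never errs. Two i.i.d.\ observations of type $J$ are contradictory with probability at least $1/4$. Hence $W_\LF\le8$.

Now let $\lambda=1$, and choose $t$ by binary search on the previous assertions. Under type $J$, each of the $2^N$ possible search paths has probability $2^{-N}$. Under type $i\le2^N$, the first $N$ observations form the path leading to $i$ with probability $2^{-N}$. On any path, a valid procedure can therefore declare $J$ by time $N$ with probability at most $2^N\beta\le1/4$. Under type $J$, it follows that $\Pr(T\le N)\le1/4+\beta\le1/2$. The delay is at least $N/2\ge\frac15\log_2(1/\beta)$.
\end{IEEEproof}

\section{Gaussian Example}\label{sec:example}

In this section, we show that the robust MCUSUM algorithm of \cite{Molloy} does not share the guarantee of Theorem~\ref{th:diagnosis}. This algorithm maintains a statistic $S_k(i,j)=\max_{1\le s\le k}\sum_{t=s}^kz_{ij}(Y_t)$ for each $j\ge1$ and $i\ne j$. It declares $j$ once $S_k(i,j)\ge h$ for all $i\ne j$. Here $z_{ij}$ is the log-likelihood ratio of a pair of LFDs for $(\cP_i,\cP_j)$.

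Consider Gaussian observations with identity covariance and mean $(y,x)$, where $y\in\mathbb R^J$ and $x=(x_{ij})_{1\le i<j\le J}$. Write $x_{ji}=-x_{ij}$. The pre-change mean is zero. For $R\ge2$ and $j\ge1$, let $\cP_j$ be the convex hull of the Gaussian distributions whose means satisfy
\[
y\ge0,\qquad y_j=R,\qquad\sum_iy_i=2R,\qquad x_{ij}=1\ \ (i\ne j),\qquad\max_{k<l}|x_{kl}|\le1 .
\]
For distinct $i,j\ge1$, take the pair of means with $y_i=y_j=R$ that agree except in the coordinate $x_{ij}=\mp1$. Then $z_{ij}$ is twice the corresponding observed coordinate. Its distribution is the same throughout $\cP_i$, and likewise throughout $\cP_j$, so this pair is least favourable. For $(0,j)$, use the admissible mean nearest to zero.

These pairs are weakly stochastically bounding in the sense of \cite{MF,Molloy}. Their smallest relative entropy is $2$, which is also the smallest post-change drift of the $z_{ij}$ for every $\nu\in\mathcal Q$. By \cite[Proposition~1]{Molloy}, applied with any collection that contains the pair for $(1,2)$, the sets are dually stochastically bounded. The resulting MCUSUM algorithm is thus asymptotically minimax in the sense of that paper.

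\begin{proposition}\label{prop:mcusum}
For all sufficiently large $J$, this MCUSUM algorithm has worst-case delay at least $\frac15\log J$ for every $h>0$ and $R\ge2$. However, for every $J$, $\gamma$ and $\beta$, we have $W_\RO\le2\log(4/\beta)+3$ when $R$ is sufficiently large.
\end{proposition}
\begin{IEEEproof}
Let $\lambda=1$, and take any Gaussian member of $\cP_1$. For each $j$, the $J-1$ statistics $S_k(i,j)$ with $i\ge1$ are independent. Each is negative with probability at least $7^{-k}$, since each increment is negative with probability at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. For $k\le k_0=\lfloor\frac14\log J\rfloor$, we have $7^{-k}\ge J^{-1/2}$. The probability of stopping by time $k_0$ is therefore at most $k_0J\exp(-(J-1)J^{-1/2})$, which tends to zero. This proves the first claim.

For the second claim, wait until some observed $y$-coordinate exceeds $0.8R$, and list the coordinates that do. Take $m=\lceil2\log(4/\beta)\rceil$ further observations and stop. If the list is $\{i,j\}$, decide by the sign of the sum of $z_{ij}$ over these observations. Otherwise, output any listed type.

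Let $\omega$ be the probability that the noise in some $y$-coordinate of one observation exceeds $0.1R$ in absolute value. Outside this event, a pre-change observation produces no list. A post-change observation then produces a list with the true type and at most one other. Hence the mean time to false alarm is at least $1/\omega$, and the delay is at most $m+1/(1-\omega)$. The conditional probability of false isolation is at most $(m+1)\omega+e^{-m/2}$. The claim follows because $\omega\to0$ as $R\to\infty$.
\end{IEEEproof}

The pairwise LFDs discard the $y$-coordinates because any two types can agree on them. No three types can do so, and a single observation of these coordinates removes almost all candidates. The robust filter can use such information because its update treats all the types together.

\section{Conclusion}\label{sec:conclusion}

For convex sets of densities and a fixed false isolation level $\beta\le1/32$, robust change diagnosis is harder than its hardest instance with known distributions by a worst-case factor of order $\log\log J$. For fixed-sample testing, we also identified the leading constant in the regime of Corollary~\ref{cor:main}(b). Our numerical constants are large and have not been optimised, and we make no claim that the filter is cheap to compute for general sets. We have not determined the sharp dependence of $W_\RO/W_\LF$ on $\beta$ for i.i.d.\ observations, since Proposition~\ref{prop:beta} uses varying distributions.

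\end{document}
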